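\documentclass[12pt,a4paper,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\iprod}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ball}{\mathbf B}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Problem}{Problem}[section]
\numberwithin{equation}{section}

\title[Sharp errors all the way to the dimension]{Sketching and local-to-global estimates.\\ Sharp errors all the way to the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Ivanov used no-dimensional convexity to sketch $n$ bounded signals by $k$ numbers, and to pass from $k$-wise to global feasibility in Chebyshev regression and for quantum measurements. We sharpen these results. Put $\psi(N,k)=\min\{1,\sqrt{\ln(N/k)/k}\}$. For every $k$ up to the value at which the error vanishes, the optimal error is of order $\psi(n-1,k)$ for Euclidean sketches, $\psi(\binom n2,k)$ for sketches made of point evaluations, and $\psi(d+1,k)$ for regression over the ball of $\ell_1^d$. The first estimate also holds with relative error: $n$ points embed linearly in $\R^{n-1-s}$ with distortion $1+O(\sqrt s/n)$ for $s\le n/2$ and large $n$, where Jain's form of the Johnson--Lindenstrauss lemma gives $1+O(1/\sqrt n)$. For $d\times d$ density matrices our bound vanishes at $k=d^2$ and has the optimal order for $k\le(1-\eta)d^2$.
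\end{abstract}
\maketitle

\section{Introduction}

In $\R^d$, the theorems of Carath\'eodory and Helly draw exact conclusions from $d+1$ points or sets. Their no-dimensional versions, developed by Adiprasito, B\'ar\'any, Mustafa, and Terpai~\cite{ABMT}, work with any number $k$ and pay an error of order $k^{-1/2}$. Ivanov~\cite{Iva} carried such estimates over to $\ell_\infty^d$, $\ell_1^d$, and the trace class at the price of a factor $\sqrt{\ln d}$, and gave three applications.

Each of these applications has a threshold value of $k$ at which the true error drops to zero. Our aim is to find estimates of the right order on the whole way from $k=1$ to the threshold. Far from the threshold, the upper bounds come from known results of discrepancy theory. Close to it we need two new arguments: a greedy procedure that deletes the vertices of a simplex one at a time, and a rigidity argument that lowers the rank of a Gram matrix.

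We collect the external results in Section~\ref{sec:def}. Sections~\ref{sec:car} and~\ref{sec:helly} contain our Carath\'eodory and Helly theorems, and Section~\ref{sec:trick} contains the rank reduction. The applications and the lower bounds are proved in the last two sections.

\subsection{Sharp forms of the applications}

Throughout, $c$ and $C$ denote positive absolute constants, which we do not optimize, $[m]=\{1,\dots,m\}$, and $\abs{\cdot}$ is the Euclidean norm. For integers $1\le k\le N$ we set
\[
\psi(N,k):=\min\Bigl\{1,\ \sqrt{\frac{\ln(N/k)}{k}}\Bigr\}.
\]
For $k\ge N/2$ this is of order $\sqrt{N-k}/N$.

A \emph{signal} is a continuous function $[0,1]^d\to[-1,1]$, where $d\ge1$ is fixed. We view signals as elements of $L_2$. Given $f_1,\dots,f_n$, put $D(i,j)=\norm{f_i-f_j}^2$. The \emph{error} of an encoder $\Enc$ with values in $\R^k$ is
\[
\max_{i,j}\Bigl|\,\abs{\Enc f_i-\Enc f_j}^2-D(i,j)\Bigr|.
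\]
By \cite[Theorem~1.1]{Iva}, any $n$ signals admit a linear encoder with error $C\sqrt{\ln n/k}$, which is the rate of the Johnson--Lindenstrauss lemma~\cite{JL}. Jain~\cite{Jain} has since obtained the relative error $C\sqrt{\ln(2+n/k)/k}$ for arbitrary points of a Hilbert space. Together with the lower bounds of Larsen and Nelson~\cite{LN} and of Alon and Klartag~\cite{AK}, this determines the dimension needed for a given error up to a constant factor. It does not determine the error attainable in a given dimension, since a constant factor in $k$ covers the whole range from $n/2$ to $n-1$. Our first theorem does.

\begin{thm}[Optimal Euclidean sketches]\label{thm:jl}
Let $1\le k\le n-1$.
\begin{enumerate}
\item[(i)] For any points $f_1,\dots,f_n$ of a real Hilbert space there is a linear map $\Enc$ into $\R^k$ such that
\[
\Bigl|\,\abs{\Enc f_i-\Enc f_j}^2-D(i,j)\Bigr|\le C\,\psi(n-1,k)\,D(i,j)\qquad\text{for all }i,j\in[n].
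\]
In particular, for signals the error is at most $4C\psi(n-1,k)$.
\item[(ii)] There are $n$ signals for which every encoder into $\R^k$, linear or not, has error at least $c\,\psi(n-1,k)$.
\end{enumerate}
\end{thm}

For $k\le n/2$, part (i) is Jain's theorem. For $k=n-1-s$ with $s\le n/2$, it replaces his $n^{-1/2}$ by $\sqrt s/n$, a gain of up to a factor $\sqrt n$. The rate $\sqrt s/n$ was found by Bukh and Cox~\cite{BC} for one configuration, namely for the inner products of an orthonormal system, with $s$ fixed and $n\to\infty$.

The encoder of \cite{Iva} has an advantage over a general linear map: it reads only $k$ values of the signal. We call
\[
\Enc f=\bigl(\sqrt{w_1}f(\omega_1),\dots,\sqrt{w_k}f(\omega_k)\bigr),\qquad \omega_s\in[0,1]^d,\quad w_s\ge0,
\]
a \emph{sampling encoder}. For this class the answer is the same function with another threshold.

\begin{thm}[Optimal sketches by point evaluations]\label{thm:sampling}
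Let $N=\binom n2$ and $1\le k\le N$.
\begin{enumerate}
\item[(i)] Any $n$ signals admit a sampling encoder into $\R^k$ with error at most $C\psi(N,k)$.
\item[(ii)] There are $n$ signals for which every such encoder has error at least $c\,\psi(N,k)$.
\end{enumerate}
\end{thm}

In particular, $C\varepsilon^{-2}\ln(2+\varepsilon n)$ evaluations suffice for error $\varepsilon$.

\medskip
The next application is Chebyshev regression. If every $k$ constraints can be fitted in $R\ball_{\ell_1^d}$ with residual $r$, then \cite[Theorem~1.2]{Iva} fits all of them in the larger ball $eR\ball_{\ell_1^d}$ with residual $r+21R\sqrt{\ln d/k}$. Some dependence on $d$ is unavoidable \cite{IvaHelly,IK}. We find the right dependence and keep the original ball.

\begin{thm}[Optimal local-to-global Chebyshev regression]\label{thm:cheb}
Let $1\le k\le d+1$ and $R>0$.
\begin{enumerate}
\item[(i)] Let $a_1,\dots,a_m\in[-1,1]^d$, $b_1,\dots,b_m\in\R$, and $r\ge0$. If any $k$ or fewer of the inequalities $\abs{\iprod{a_i}{x}-b_i}\le r$ have a common solution in $R\ball_{\ell_1^d}$, then some $x\in R\ball_{\ell_1^d}$ satisfies
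\[
\max_{i\in[m]}\abs{\iprod{a_i}{x}-b_i}\le r+CR\,\psi(d+1,k).
\]
\item[(ii)] For some data satisfying these assumptions, the maximum is at least $r+cR\,\psi(d+1,k)$ at every $x\in\R^d$.
\end{enumerate}
\end{thm}

At $k=d+1$ we recover the exact conclusion of Helly's theorem.

\medskip
Finally, let $\mathcal H_d$ be the space of Hermitian $d\times d$ matrices, with $\iprod AB=\Tr(AB)$. A \emph{density matrix} is a matrix $\rho\succeq0$ with $\Tr\rho=1$. We write $\norm{\cdot}_{S_p}$ for the Schatten norms. In the following setting, \cite[Theorem~1.3]{Iva} gives the loss $21\sqrt{\ln d/k}$. For $1\le k\le h$ put
\[
\varphi(d,h,k):=\min\Bigl\{1,\ \sqrt{\Bigl(\frac1k-\frac1h\Bigr)\ln\Bigl(2+\frac dk\Bigr)}\Bigr\}.
\]

\begin{thm}[Quantum feasibility with a vanishing loss]\label{thm:quantum}
Let $d\ge2$ and $1\le k\le d^2$.
\begin{enumerate}
\item[(i)] Let $A_1,\dots,A_m\in\mathcal H_d$ satisfy $\norm{A_i}_{S_\infty}\le1$, and let $b_1,\dots,b_m\in\R$ and $t\ge0$. If any $k$ or fewer of the inequalities $\abs{\iprod{A_i}{\rho}-b_i}\le t$ hold for a common density matrix, then some density matrix $\rho$ satisfies
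\[
\max_{i\in[m]}\abs{\iprod{A_i}{\rho}-b_i}\le t+C\varphi(d,d^2,k).
\]
\item[(ii)] If $k\le(1-\eta)d^2$ with $\eta>0$, then for some data satisfying these assumptions the maximum is at least $t+c_\eta\varphi(d,d^2,k)$ for every $\rho$. Here $c_\eta>0$ depends only on $\eta$.
\end{enumerate}
\end{thm}

Thus the logarithm disappears once $k\ge d$. Away from the threshold, part (i) rests on the recent solution of the Matrix Spencer conjecture \cite{AS,Kat}, which the other three theorems do not use. We do not prove that (i) is optimal when $k=(1-o(1))d^2$.

\section{Definitions and results from discrepancy theory and dimension reduction}\label{sec:def}

A vector is \emph{$k$-sparse} if it has at most $k$ nonzero coordinates. For $x\ge1$ we have $1-1/x\le\ln x\le x-1$ and $\ln(2+x)\le\ln3+\ln x$. These inequalities give
\begin{equation}\label{eq:psi}
\frac{\sqrt{N-k}}{N}\le\psi(N,k)\le\frac{\sqrt{N-k}}{k},
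\qquad
\varphi(d,d+1,k)\le2\psi(d+1,k).
\end{equation}

\begin{prp}\label{prp:spencer}
If $A_1,\dots,A_n\in\mathcal H_d$ have operator norm at most one, then there are signs $\sigma_i$ with $\norm{\sum\sigma_iA_i}_{S_\infty}\le C\sqrt{n\ln(2+d/n)}$.
\end{prp}

For diagonal matrices this is Spencer's theorem~\cite{Spe}. For real symmetric matrices it is Theorem~1.1 of Kathuria's preprint~\cite{Kat}; the case $d\le n$ was also proved by Akbas and Sra~\cite{AS}. The Hermitian case follows by identifying $\mathbb C^d$ with $\R^{2d}$.

\begin{prp}[{Jain \cite[Corollary~2.1]{Jain}}]\label{prp:jain}
For any set of at most $n$ points in $\R^{2r}$ there is a linear map into $\R^r$ that preserves their squared distances with relative error at most $C\sqrt{\ln(2+n/r)/r}$.
\end{prp}

Compose these maps for $r=2^jk,\dots,2k,k$. The sum $\Sigma$ of the errors is at most $C\sqrt{\ln(2+n/k)/k}$. If $\Sigma\le1$, the composition has relative error at most $2\Sigma$, and the zero map always has relative error one. Hence any $n$ points of a Hilbert space can be mapped linearly into $\R^k$ with relative error at most
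\begin{equation}\label{eq:jain}
C\min\bigl\{1,\sqrt{\ln(2+n/k)/k}\bigr\}.
\end{equation}

We also use Maurey's lemma~\cite{Pis} in its Euclidean form: if $Q$ lies in the unit ball, then every point of its convex hull is within $t^{-1/2}$ of an average of $t$ points of $Q$, repetitions allowed.

Most of our examples are built from the following standard matrices. The second one is an embedding of Kashin type~\cite{Kas}.

\begin{lem}\label{lem:matrices}
Let $n\ge2$ and $q,\ell\ge1$.
\begin{enumerate}
\item[(i)] There is an $(n-1)\times n$ matrix $\Phi$ with entries in $[-1,1]$ such that $\Phi\one=0$ and $\abs{\Phi v}^2=\frac n2\abs v^2$ for all $v\perp\one$.
\item[(ii)] There is a $16q\times q$ sign matrix $B$ with $\frac1{16q}\norm{Bv}_1\ge\norm v_1/(5\sqrt q)$ for all $v$.
\item[(iii)] There is a $16q2^\ell\times q\ell$ sign matrix $A$ with $\norm{Av}_\infty\ge\norm v_1/(5\sqrt q)$ for all $v$.
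\end{enumerate}
\end{lem}

\begin{proof}
(i) The Hartley matrix $\bigl(\cos(2\pi ij/n-\pi/4)\bigr)_{i,j=0}^{n-1}$ has orthogonal rows of squared length $n/2$. Delete its constant row $i=0$.

(ii) Take independent uniform sign vectors $\beta_1,\dots,\beta_{16q}$ as rows. By the symmetrization and contraction inequalities~\cite{LT},
\[
\mathbb E\sup_{\abs v=1}\Bigl(\mathbb E\abs{\iprod{\beta_1}v}-\frac1{16q}\sum_j\abs{\iprod{\beta_j}v}\Bigr)
\le2\,\mathbb E\Bigl|\frac1{16q}\sum_j\beta_j\Bigr|\le\frac12 .
\]
Khintchine's inequality~\cite{Sza} gives $\mathbb E\abs{\iprod{\beta_1}v}\ge\abs v/\sqrt2$. So some realization satisfies $\frac1{16q}\norm{Bv}_1\ge\abs v/5\ge\norm v_1/(5\sqrt q)$ for all $v$.

(iii) Take all rows $(\pm\beta_j,\dots,\pm\beta_j)$. For $v=(v^1,\dots,v^\ell)$ we have $\norm{Av}_\infty=\max_j\sum_t\abs{\iprod{\beta_j}{v^t}}$. Bound the maximum from below by the average and apply (ii).
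\end{proof}

\section{Carath\'eodory theorem with a vanishing error}\label{sec:car}

In this section and the next, $Y$ is either $\mathcal H_d$ or its subspace $\ell_\infty^d$ of diagonal matrices, $\norm\cdot$ is the operator norm, and $N=\dim Y$.

\begin{thm}\label{thm:car}
Let $h\in\{N,N+1\}$ and $1\le k\le h$. Let $a_1,\dots,a_m$ be points of the unit ball of $Y$ lying in a subspace of dimension $h-1$, and let $b_1,\dots,b_m\in\R$. For every probability vector $\lambda\in\R^m$ there is a $k$-sparse probability vector $\mu$ such that
\[
\sum\mu_ib_i\le\sum\lambda_ib_i
\qquad\text{and}\qquad
\Bigl\|\sum(\mu_i-\lambda_i)a_i\Bigr\|\le C\varphi(d,h,k).
\]
\end{thm}

Reis and Rothvoss~\cite{RR} derived the Carath\'eodory error $C\sqrt{\ln(2d/k)/k}$ in $\ell_\infty^d$ from discrepancy bounds. Kerdreux, Colin, and d'Aspremont~\cite{KCA} treated large $k$ by sampling without replacement. When only $s=d+1-k$ points are to be deleted, Spencer's bound for $O(s)$ points of small weight has the order $\sqrt{s\ln(2d/s)}/d$. Theorem~\ref{thm:car} gives $\sqrt s/d$, because all the remaining weights are used to compensate for each deletion.

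We call a probability vector $\mu$ \emph{admissible} if $\sum\mu_ib_i\le\sum\lambda_ib_i$, and we call $\norm{\sum(\mu_i-\lambda_i)a_i}$ its \emph{deviation}. The first lemma is the usual passage from signs to sparse weights (cf.~\cite{RR}), adapted to keep admissibility.

\begin{lem}\label{lem:halving}
Some $k$-sparse admissible vector has deviation at most $C\min\{1,\sqrt{\ln(2+d/k)/k}\}$.
\end{lem}

\begin{proof}
Put $\Delta(n)=C_1\sqrt{n\ln(2+d/n)}$, with $C_1$ so large that Proposition~\ref{prp:spencer} gives the bound $\Delta(n)$ for $\lfloor n/2\rfloor$ matrices of order $d+1$. If $\Delta(k)>k/12$, put all the mass on an index with the least $b_i$. The deviation is at most $2$, which suffices.

Otherwise $\Delta(n)\le n/12$ for all $n\ge k$. Let $\mu$ be admissible with support of size $n>k$, and put $\bar a=\sum\mu_ia_i$ and $\bar b=\sum\mu_ib_i$. Let $I$ index the $\lfloor n/2\rfloor$ smallest positive weights. Each of them is at most $2/n$, and their sum is at most $1/2$. Apply Proposition~\ref{prp:spencer} to the matrices $\frac n4\mu_i(a_i-\bar a)\oplus(1)$, $i\in I$. We obtain signs with
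\[
\Bigl\|\sum_{i\in I}\sigma_i\mu_i(a_i-\bar a)\Bigr\|\le\frac{4\Delta(n)}n,
\qquad
\Bigl|\sum_{i\in I}\sigma_i\Bigr|\le\frac n{12}.
\]
After reversing all signs if necessary, $\sum_{i\in I}\sigma_i\mu_i(b_i-\bar b)\le0$. Replace $\mu_i$ by $(1+\sigma_i)\mu_i$ for $i\in I$, and divide all weights by the total mass, which is at least $1/2$. The new vector is admissible, and $\bar a$ has moved by at most $8\Delta(n)/n$. At least $(n/3-n/12)/2=n/8$ weights have vanished.

Start from $\lambda$ and repeat this step until the vector is $k$-sparse. The total movement is at most $8\frac{\Delta(k)}k\sum_{j\ge0}(7/8)^{j/2}$.
\end{proof}

For $k$ close to $h$ we need a projection controlled in two norms at once. The next lemma is a variant of the Kadec--Snobar estimate, and its proof follows Lewis's method of maximizing a determinant~\cite{Lew}.

\begin{lem}\label{lem:proj}
Let $(Z,\norm\cdot)$ be a finite-dimensional real normed space with a Euclidean norm $\abs\cdot_0\le\norm\cdot$, and let $V$ be a subspace of codimension $p$. There is a linear projection $P$ onto $V$ such that
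\[
\abs{Pz}_0\le\sqrt2\norm z,\qquad\norm{Pz}\le(1+\sqrt{2p})\norm z\qquad\text{for all }z\in Z.
\]
\end{lem}

\begin{proof}
The quadratic forms $q$ with $0\le q\le\norm\cdot^2$ form a compact convex set. Put $Q=\abs\cdot_0^2+q$, and choose $q$ to maximize $\ln\det Q-\ln\det(Q|_V)$, the determinants being taken in fixed bases. Let $P$ be the $Q$-orthogonal projection onto $V$, and let $e_1,\dots,e_p$ be a $Q$-orthonormal basis of its kernel.

The derivative of $\ln\det Q$ in the direction of a form $q'$ is the sum of the values of $q'$ on a $Q$-orthonormal basis. The same holds on $V$, so the derivative of our function is $\sum_jq'(e_j)$. For a functional $\phi$ of norm one, the direction $q'=\phi^2-q$ is feasible. Therefore
\[
\sum_j\phi(e_j)^2\le\sum_jq(e_j)\le p.
\]
By the Cauchy--Schwarz inequality, $\phi(z-Pz)^2\le p\,Q(z)\le2p\norm z^2$, which gives the second estimate. The first follows from $\abs{Pz}_0^2\le Q(Pz)\le Q(z)\le2\norm z^2$.
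\end{proof}

We now describe the greedy procedure. Freezing the large coordinates of the error is a familiar device in discrepancy algorithms, see~\cite{LM}. The additional point here is a trace identity, which guarantees that every short step deletes a vertex.

\begin{lem}\label{lem:greedy}
Suppose that the points $a_i$ with $\lambda_i>0$ are affinely independent and that $s=h-k$ satisfies $1\le s\le N/16-2$. Then some $k$-sparse admissible vector has deviation at most $13\sqrt s/N$.
\end{lem}

\begin{proof}
Equip $Y$ with the Euclidean norm $\abs y_0=(\Tr y^2/d)^{1/2}\le\norm y$. Start from $\mu=\lambda$, whose support has at most $h$ elements. While the support $S$ of $\mu$ has more than $k$ elements, we perform the following step, which shrinks $S$. Thus there are at most $s$ steps.

Put $y=\sum(\mu_i-\lambda_i)a_i$. Let $L$ be the span of the differences of the points $a_j$, $j\in S$. Then $\dim L\ge k\ge N-s$. Every $v\in L$ has a unique representation
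\[
v=\sum_{j\in S}w_j(v)a_j\qquad\text{with}\qquad\sum_{j\in S}w_j(v)=0,
\]
and the $w_j$ are linear functionals on $L$.

Let $\Pi$ be the spectral projection of $y$ for the eigenvalues of modulus at most $2\abs y_0$. By Chebyshev's inequality its rank is at least $3d/4$. Hence $Z=\Pi Y\Pi$ is a subspace of $Y$ of dimension at least $9N/16$. The subspace
\[
V=\Bigl\{v\in Z\cap L:\ \iprod vy=0,\ \ \sum_{j\in S}w_j(v)b_j=0\Bigr\}
\]
has codimension at most $s+2$ in $Z$, and so $\dim V\ge N/2$. Take $P\colon Z\to V$ from Lemma~\ref{lem:proj}, and define $Tz=P(\Pi z\Pi)$ for $z\in Y$. This is a projection of $Y$ onto $V$. On $L$ it acts by $Tv=\sum_jw_j(v)Ta_j$. Computing the trace of $T|_L$, we get
\[
\sum_{j\in S}w_j(Ta_j)=\dim V\ge N/2.
\]
Since $\sum\mu_j=1$, some $i\in S$ satisfies $w_i(Ta_i)\ge\mu_iN/2$.

Replace each $\mu_j$, $j\in S$, by $\mu_j-\tau w_j(Ta_i)$, where $\tau>0$ is the first value at which one of these numbers vanishes. By the choice of $i$, we have $\tau\le2/N$. The new weights form a probability vector with smaller support and the same value of $\sum\mu_jb_j$. The error $y$ changes by $v=-\tau Ta_i\in V$, and
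\[
\abs v_0^2\le\frac8{N^2},\qquad\norm v\le\frac{2(1+\sqrt{2s+4})}N\le\frac{7\sqrt s}N .
\]

Each increment is orthogonal to the current $y$. Hence $\abs y_0\le\sqrt{8s}/N\le3\sqrt s/N$ at all times. Moreover, $v=\Pi v\Pi$, so $y+v$ is block diagonal with blocks $(\id-\Pi)y$ and $\Pi y+v$. Consequently,
\[
\norm{y+v}\le\max\bigl\{\norm y,\ 2\abs y_0+\norm v\bigr\}\le\max\bigl\{\norm y,\ 13\sqrt s/N\bigr\}.
\]
Initially $y=0$, and the lemma follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:car}]
The probability vectors with zero deviation form a polytope. Replace $\lambda$ by a vertex of this polytope that minimizes $\sum\mu_ib_i$. The points in the support of a vertex are affinely independent, so there are at most $h$ of them. This settles the case $s:=h-k=0$.

If $1\le s\le N/16-2$, apply Lemma~\ref{lem:greedy} and note that $\varphi(d,h,k)\ge c\sqrt s/N$. In the remaining case, $3s\ge s+2>N/16\ge h/32$. Then $\frac1k-\frac1h\ge\frac1{96k}$, and Lemma~\ref{lem:halving} gives the claim.
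\end{proof}

\section{Helly theorem with a vanishing error}\label{sec:helly}

Helly-type estimates in a space follow from Carath\'eodory-type estimates in its dual. This principle is used in \cite{IvaHelly,IK}, and we need the following minimax form of it. Let $K$ be a nonempty compact convex subset of the unit ball of $Y^*$. Here $Y^*$ is $\ell_1^d$, or $\mathcal H_d$ with the trace norm.

\begin{thm}\label{thm:helly}
Let $h,k,a_i,b_i$ be as in Theorem~\ref{thm:car}, and put $g_i(x)=\iprod{a_i}x-b_i$. If any $k$ or fewer of the inequalities $g_i\le0$ have a common solution in $K$, then
\[
\min_{x\in K}\max_{i\in[m]}g_i(x)\le C\varphi(d,h,k).
\]
\end{thm}

\begin{proof}
Denote the left-hand side by $\gamma$. By the minimax theorem, $\sum\lambda_ig_i\ge\gamma$ on $K$ for some probability vector $\lambda$. Take $\mu$ from Theorem~\ref{thm:car}, and a point $x\in K$ with $g_i(x)\le0$ for all $i$ in the support of $\mu$. Then
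\[
0\ge\sum\mu_ig_i(x)\ge\sum\lambda_ig_i(x)-C\varphi(d,h,k)\ge\gamma-C\varphi(d,h,k).\qedhere
\]
\end{proof}

The same duality produces examples.

\begin{lem}\label{lem:example}
Let $a_1,\dots,a_m$ lie in the unit ball of $Y$ and have sum zero. Suppose that $\max_{x\in K}\iprod{\sum\mu_ia_i}x\ge\delta$ for every $k$-sparse probability vector $\mu$. Then any $k$ or fewer of the inequalities $\abs{\iprod{a_i}x-1}\le1-\delta$ have a common solution in $K$, while $\max_i\abs{\iprod{a_i}x-1}\ge1$ for every $x\in Y^*$.
\end{lem}

\begin{proof}
For a nonempty set $J$ of at most $k$ indices, the minimax theorem gives $x\in K$ with $\delta\le\iprod{a_j}x\le1$ for all $j\in J$. On the other hand, the numbers $\iprod{a_i}x$ sum to zero for every $x$, so one of them is nonpositive.
\end{proof}

\section{A trick for removing a few dimensions}\label{sec:trick}

As in~\cite{Jain}, we look for a symmetric contraction $H$ that has many eigenvalues equal to $-1$ and whose quadratic form is small in the prescribed directions.

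\begin{prp}\label{prp:few}
Let $f_1,\dots,f_n\in\R^{n-1}$, and let $s$ be an integer with $1\le s\le n/32$. There is a symmetric matrix $H$ with $\norm H_{S_\infty}\le1$ and $\dim\ker(\id+H)\ge s$ such that
\[
\abs{\iprod{H(f_a-f_b)}{f_a-f_b}}\le C\frac{\sqrt s}n\abs{f_a-f_b}^2\qquad\text{for all }a,b\in[n].
\]
\end{prp}

We find $H$ by maximizing a random linear functional, which is how Eldan and Singh~\cite{ES} find partial colorings. Our functional is a Wishart matrix of rank $O(s)$. If the maximizer had few eigenvalues $\pm1$, this matrix would be close to a matrix of much smaller rank. We exclude this block by block, as is common in the study of matrix rigidity (see, e.g.,~\cite{GT}).

\subsection{Gaussian matrices are far from low rank}

A \emph{standard Gaussian} matrix has independent $N(0,1)$ entries.

\begin{lem}\label{lem:rigid}
There is an absolute constant $c_0>0$ with the following property. Let $q=4r$ with $r\ge1$, and let $\mathcal R$ be the set of real $q\times q$ matrices of rank at most $r$. Let $\mathcal K$ be the convex hull of $\pm B_1,\dots,\pm B_{4q^2}$, where the $B_i$ are real $q\times q$ matrices with $\norm{B_i}_{S_2}\le1$. Then for a standard Gaussian $q\times q$ matrix $\Gamma$ and any fixed matrix $E$,
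\[
\mathbb P\bigl(\Gamma+E\in\mathcal R+c_0q^2\mathcal K\bigr)\le\frac12 .
\]
\end{lem}

\begin{proof}
By Maurey's lemma with $t=q^2$, the set $c_0q^2\mathcal K$ is covered by at most $\binom{9q^2-1}{q^2}\le2^{9q^2}$ balls of $S_2$-radius $c_0q$. So we fix a matrix $E'$ and estimate the probability that $M=\Gamma+E'$ is within $S_2$-distance $c_0q$ of $\mathcal R$. Almost surely $M^TM$ has eigenvalues $\theta_1\ge\dots\ge\theta_q>0$, and the event in question is $\sum_{j>r}\theta_j\le c_0^2q^2$.

We use the column selection argument of Guruswami and Sinop~\cite{GS}. Put $p=2r$. For a set $S$ of $p$ columns of $M$, let $\gamma_S$ be their Gram determinant, and let $\rho_S$ be the sum of the squared distances from the other columns to their span. Writing $e_p$ for the elementary symmetric polynomials, we have
\[
\sum_S\gamma_S=e_p(\theta),\qquad\sum_S\gamma_S\rho_S=(p+1)e_{p+1}(\theta).
\]
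Every set of $p+1$ indices contains at least $r+1$ indices greater than $r$. Hence $(r+1)e_{p+1}(\theta)\le e_p(\theta)\sum_{j>r}\theta_j$. On our event, some $S$ therefore satisfies $\rho_S\le2c_0^2q^2=8c_0^2p^2$.

Fix $S$ and condition on its columns. Then $\rho_S$ is the squared length of a shifted standard Gaussian vector of dimension $(q-p)^2=p^2$. The density of this vector is at most $(2\pi)^{-p^2/2}$, and the ball of squared radius $8c_0^2p^2$ has volume at most $(16\pi ec_0^2)^{p^2/2}$. Summing over $S$ and over the covering, we bound the probability in the lemma by
\[
2^{9q^2}\,2^q\,(8ec_0^2)^{q^2/8}.
\]
This is at most $1/2$ if $c_0$ is small enough.
\end{proof}

\subsection{How the lemma is used}

\begin{proof}[Proof of Proposition~\ref{prp:few}]
Put $r=2s$ and $q=4r$. For $a<b$ let $u_{ab}=(f_a-f_b)/\abs{f_a-f_b}$, with $u_{ab}=0$ if $f_a=f_b$. For $\varepsilon>0$ let
\[
\mathcal C=\bigl\{H=H^T:\ \norm H_{S_\infty}\le1,\ \ \abs{\iprod{Hu_{ab}}{u_{ab}}}\le\varepsilon\text{ for all }a<b\bigr\}.
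\]
Suppose that $\dim\ker(\id+H)<s$ for every $H\in\mathcal C$. It suffices to deduce that $\varepsilon\le C\sqrt s/n$. Since $\mathcal C=-\mathcal C$, we also have $\dim\ker(\id-H)<s$ on $\mathcal C$.

\emph{The optimality condition.} Let $G$ be a standard Gaussian $(n-1)\times16q$ matrix, let $W=GG^T$, and let $H$ maximize $\iprod WH$ on $\mathcal C$. The set $\mathcal C$ is the intersection of the operator norm ball with finitely many slabs, all containing $0$ in their interiors. So its normal cone at $H$ is the sum of their normal cones. That is,
\begin{equation}\label{eq:kkt}
W=\Lambda+\sum_{a<b}z_{ab}\,u_{ab}u_{ab}^T,
\qquad\iprod\Lambda H=\norm\Lambda_{S_1},
\qquad z_{ab}\iprod{Hu_{ab}}{u_{ab}}=\varepsilon\abs{z_{ab}},
\end{equation}
with $\Lambda$ symmetric. By the second equality, each unit eigenvector $v$ of $\Lambda$ with a nonzero eigenvalue has $\iprod{Hv}v=\pm1$, and hence $Hv=\pm v$. Therefore $\operatorname{rank}\Lambda\le r$. Also,
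\begin{equation}\label{eq:budget}
\varepsilon\sum_{a<b}\abs{z_{ab}}\le\iprod WH\le\Tr W.
\end{equation}

\emph{The blocks.} The following choices do not depend on $G$. Fix $\lfloor n/(2q)\rfloor\ge2$ disjoint subsets of $[n]$ of size $2q$, called blocks. There are at least $n^2/(64q^2)$ unordered pairs of blocks. Consider one such pair $I,J$. The vectors $u_{ab}$ with $a,b\notin I$ span a subspace of dimension at most $n-2q-1$, so its orthogonal complement has dimension at least $2q$. The same is true for $J$. Hence we can choose first $U$ and then $V$, both $(n-1)\times q$ matrices with orthonormal columns, so that
\[
U^Tu_{ab}=0\ \text{ for }a,b\notin I,\qquad V^Tu_{ab}=0\ \text{ for }a,b\notin J,\qquad U^TV=0.
\]
The matrix $U^Tu_{ab}u_{ab}^TV$ has $S_2$-norm at most one, and it vanishes unless $\{a,b\}$ is one of the $4q^2$ pairs joining $I$ to $J$. Let $\mathcal K$ be the convex hull of these $4q^2$ matrices and their negatives. Let $z(I,J)$ be the sum of $\abs{z_{ab}}$ over the same pairs. By \eqref{eq:kkt},
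\[
U^TWV\in\mathcal R+z(I,J)\,\mathcal K.
\]
Call the pair $I,J$ \emph{good} if $U^TWV\notin\mathcal R+c_0q^{5/2}\mathcal K$. A good pair has $z(I,J)>c_0q^{5/2}$.

\emph{Many pairs are good.} We have $U^TWV=G_1G_2^T$, where $G_1=U^TG$ and $G_2=V^TG$ are independent standard Gaussian $q\times16q$ matrices. By \cite[Theorem~II.13]{DS}, the least singular value of $G_2$ is below $\sqrt{16q}-\sqrt q-t$ with probability at most $e^{-t^2/2}$. Taking $t=2\sqrt q$, we see that $G_2G_2^T\succeq q\,\id$ with probability at least $1/2$.

Given such a $G_2$, the rows of $G_1G_2^T$ are independent centered Gaussian vectors with covariance $G_2G_2^T$. So $G_1G_2^T$ is distributed as $\sqrt q\,(\Gamma+E)$, where $\Gamma$ is standard Gaussian and $E$ is independent of $\Gamma$. By Lemma~\ref{lem:rigid}, each pair is good with probability at least $1/4$.

Different pairs of blocks involve disjoint sets of coefficients $z_{ab}$. By \eqref{eq:budget}, the number of good pairs multiplied by $\varepsilon c_0q^{5/2}$ is at most $\Tr W$. Taking expectations,
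\[
\varepsilon c_0q^{5/2}\cdot\frac{n^2}{256q^2}\le16qn.
\]
Thus $\varepsilon\le C\sqrt q/n$, and $q=8s$.
\end{proof}

\section{All the way to the dimension. Sketching results and problems}

Both lower bounds below use polarization. If the family contains the zero signal and $\Enc0=0$, then an encoder with error $\varepsilon$ preserves all inner products in the family up to $3\varepsilon/2$.

\subsection{Euclidean sketches}

\begin{proof}[Proof of Theorem~\ref{thm:jl}(i)]
Project orthogonally onto the span of the differences $f_i-f_j$, and embed this span isometrically in $\R^{n-1}$. Put $s=n-1-k$. If $s=0$, we are done. If $1\le s\le n/32$, take $H$ from Proposition~\ref{prp:few}. The map $(\id+H)^{1/2}$ has rank at most $k$ and relative error at most $C\sqrt s/n\le C\psi(n-1,k)$, by \eqref{eq:psi}.

If $s>n/32$, then $\ln\frac{n-1}k\ge\frac1{32}$. Hence $\ln(2+\frac nk)\le C\ln\frac{n-1}k$, and \eqref{eq:jain} gives the claim.
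\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jl}(ii)]
Let $C_0$ be a large constant.

\emph{The case $n\le C_0k$.} Here the classical rank argument for the simplex suffices. Take $f_j(\omega)=\cos(2\pi j\omega_1)$, so that $D(i,j)=1$ for $i\ne j$. Put $x_i=\Enc f_i$ and $E_{ij}=\abs{x_i-x_j}^2-D(i,j)$. The vectors $v\in\R^n$ with $\sum v_i=0$ and $\sum v_ix_i=0$ form a subspace of dimension at least $n-1-k$, and on it $\iprod{Ev}v=\abs v^2$. Hence $\norm E_{S_2}^2\ge n-1-k$. By \eqref{eq:psi}, the error is at least $\sqrt{n-1-k}/n\ge\psi(n-1,k)/C_0$.

\emph{The case $n>C_0k$.} We adapt the counting method of \cite{LN,AK} to bounded signals. Put
\[
L=\lfloor\sqrt{n/k}\rfloor,\qquad t=\lceil16k/\ln L\rceil,\qquad m=tL.
\]
For large $C_0$ we have $\ln L\ge16$, so $t\le k$ and $m\le n/L$. Split $[m]$ into $t$ groups of size $L$. A \emph{transversal} is a set with one element in each group. We claim that there is a list of $\lfloor n/2\rfloor$ transversals such that no subspace of $\R^m$ of dimension at most $k$ is within $\ell_\infty$-distance $1/8$ of all their indicators $\one_S$.

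Put $\mathcal B=\frac18\ball_{\ell_\infty^m}+\frac{\sqrt t}8\ball_{\ell_2^m}$, and fix a subspace $V'$ of dimension at most $k$. By the volume bound, $V'\cap9\mathcal B$ is covered by $19^k$ translates of $\mathcal B$. All indicators lie in $8\mathcal B$, so those lying in $V'+\mathcal B$ are covered by $19^k$ translates of $2\mathcal B$. If $\one_S-\one_{S'}\in4\mathcal B$, then $\abs{S\triangle S'}\le t$, so $S$ and $S'$ agree in at least $t/2$ groups. Thus a uniformly random transversal satisfies
\[
\mathbb P(\one_S\in V'+\mathcal B)\le19^k\,2^tL^{-t/2}\le19^kL^{-t/4}\le e^{-k}.
\]

The operator norm ball of $m\times k$ matrices has a $\frac1{16\sqrt L}$-net of size at most $(33\sqrt L)^{mk}$. For large $C_0$ we have $m\ln(33\sqrt L)<\lfloor n/2\rfloor$. Choose $\lfloor n/2\rfloor$ transversals independently. With positive probability, there is no $U'$ in the net such that all their indicators lie in $\operatorname{range}U'+\mathcal B$. Fix such a list.

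Any subspace $V$ of dimension at most $k$ is the range of an $m\times k$ partial isometry. Let $U'$ be the nearest point of the net. If $v\in V$ and $\norm{v-\one_S}_\infty\le1/8$, then $\abs v\le2\sqrt m$. So $v$ is within Euclidean distance $\sqrt t/8$ of $\operatorname{range}U'$, and $\one_S\in\operatorname{range}U'+\mathcal B$. This proves the claim.

Now let $\xi_1,\dots,\xi_m$ be independent Rademacher functions on $[0,1]^d$. Consider the family consisting of $0$, the $\xi_i$, and the functions $g_S=\sin\bigl(t^{-1/2}\sum_{i\in S}\xi_i\bigr)$ for $S$ in our list, padded with zeros to $n$ functions. By independence,
\[
\bigl(\iprod{\xi_i}{g_S}\bigr)_{i\in[m]}=\alpha\one_S,\qquad
\alpha=\sin(t^{-1/2})\cos^{t-1}(t^{-1/2})\ge\frac1{3\sqrt t}.
\]
Suppose that an encoder has error at most $\alpha/12$, and translate it so that $\Enc0=0$. By polarization, every $\one_S$ in the list is within $\ell_\infty$-distance $1/8$ of the subspace $\{(\iprod{\Enc\xi_i}y)_{i\in[m]}:y\in\R^k\}$. This contradicts the claim.

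Finally, approximate the functions in $L_2$ by signals, changing each $D(i,j)$ by at most $\alpha/24$. For these signals every encoder has error at least $\alpha/24\ge c\,\psi(n-1,k)$.
\end{proof}

\begin{Problem}
Find the matrix of Proposition~\ref{prp:few} by a deterministic greedy procedure.
\end{Problem}

\subsection{Sketches by point evaluations}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
(i) Following \cite{Iva}, consider the vectors $\frac14\bigl((f_i(\omega)-f_j(\omega))^2\bigr)_{i<j}$ for $\omega\in[0,1]^d$. They form a compact subset of the unit ball of $\ell_\infty^N$, and its convex hull contains $\frac14(D(i,j))_{i<j}$. For $k=N$, Carath\'eodory's theorem for cones gives error zero. For $k<N$, Theorem~\ref{thm:car} with $h=N+1$ and $b_i=0$, combined with \eqref{eq:psi}, gives error $C\psi(N+1,k)$. Since $\frac{N+1}N\le\frac Nk$, we have $\psi(N+1,k)\le\sqrt2\,\psi(N,k)$.

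(ii) Let $F_1,\dots,F_m\in[-1,1]^{n-1}$ be vectors to be chosen below. Take continuous functions $\phi_l\colon[0,1]^d\to[0,1]$ with disjoint supports and $\int\phi_l^2=\frac1{2m}$. Put
\[
(f_1,\dots,f_{n-1})=\sum_{l\in[m]}\phi_lF_l,\qquad f_n=0.
\]
For a sampling encoder with error $\varepsilon$, set $v_l=\sum_sw_s\phi_l(\omega_s)^2-\frac1{2m}$. At least $m-k$ coordinates of $v$ equal $-\frac1{2m}$. By polarization, all entries of $M=\sum_lv_lF_lF_l^T$ are at most $3\varepsilon/2$ in modulus.

Suppose first that $n<128\sqrt k$. Take $m=N$ and $F_{ab}=\frac12\Phi(e_a-e_b)$ for $a<b$, where $\Phi$ is from Lemma~\ref{lem:matrices} and $e_a$ are the coordinate vectors. Then $M=\frac14\Phi\Lambda\Phi^T$ with $\Lambda=\sum v_{ab}(e_a-e_b)(e_a-e_b)^T$. The symmetric matrix $\Lambda$ annihilates $\one$ and has off-diagonal entries $-v_{ab}$. Therefore
\[
\frac{3\varepsilon n}2\ge\norm M_{S_2}=\frac n8\norm\Lambda_{S_2}\ge\frac n8\abs v\ge\frac n8\cdot\frac{\sqrt{N-k}}{2N}.
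\]
Since $k\ge cN$, the claim follows from \eqref{eq:psi}.

Now suppose that $n\ge128\sqrt k$. Put
\[
\ell=\Bigl\lfloor\log_2\frac n{64\sqrt k}\Bigr\rfloor\ge1,\qquad q=\bigl\lceil\sqrt{2k/\ell}\,\bigr\rceil\le2\sqrt k,\qquad m=q^2\ell\ge2k.
\]
With $A$ and $B$ from Lemma~\ref{lem:matrices}, take $F_{ab}=(Ae_a,Be_b,0)$ for $a\in[q\ell]$ and $b\in[q]$. These vectors fit in $\R^{n-1}$, because $16q(2^\ell+1)\le3n/4$. Regard $v$ as a $q\ell\times q$ matrix $V$. Then $AVB^T$ is a submatrix of $M$. If $\beta_j$ are the rows of $B$, parts (iii) and (ii) of the lemma give
\[
\frac{3\varepsilon}2\ge\max_j\norm{AV\beta_j}_\infty\ge\frac1{5\sqrt q}\cdot\frac1{16q}\sum_j\norm{V\beta_j}_1\ge\frac{\norm v_1}{25q}\ge\frac1{100q}.
\]
Since $\ell\ge c\ln(N/k)$, we have $1/q\ge c\,\psi(N,k)$.
\end{proof}

\section{All the way to the dimension. Helly-type results and problems}

Below, $u$ denotes the uniform probability vector in $\R^m$. Every $k$-sparse probability vector $\mu$ satisfies
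\begin{equation}\label{eq:sparse}
\abs{\mu-u}^2\ge\frac1k-\frac1m,\qquad\norm{\mu-u}_1\ge2\Bigl(1-\frac km\Bigr).
\end{equation}

\subsection{Chebyshev regression}

For $k$ below a small power of $d$, lower bounds for sparse approximation of the kind needed here go back to Klein and Young~\cite{KY}.

\begin{proof}[Proof of Theorem~\ref{thm:cheb}]
By scaling we may take $R=1$. Let $K=\ball_{\ell_1^d}$. For (i), apply Theorem~\ref{thm:helly} with $h=d+1$ to the $2m$ functions $\pm(\iprod{a_i}x-b_i)-r$, and use \eqref{eq:psi}.

For (ii), by Lemma~\ref{lem:example} it suffices to find $a_i\in[-1,1]^d$ with sum zero such that
\begin{equation}\label{eq:far}
\Bigl\|\sum\mu_ia_i\Bigr\|_\infty\ge c\,\psi(d+1,k)\qquad\text{for every $k$-sparse probability vector }\mu.
\end{equation}
If $d<64k$, take the columns of $\Phi$ with $n=m=d+1$. Then
\[
\norm{\Phi\mu}_\infty^2\ge\frac1d\abs{\Phi(\mu-u)}^2\ge\frac12\Bigl(\frac1k-\frac1{d+1}\Bigr),
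\]
and \eqref{eq:far} follows from \eqref{eq:psi}.

If $d\ge64k$, put $\ell=\lfloor\log_2\frac d{32k}\rfloor$, $q=\lceil2k/\ell\rceil\le2k$, and $m=q\ell\ge2k$. The matrix $A$ of Lemma~\ref{lem:matrices} has at most $d$ rows. Pad it with zero rows and take $a_i=\frac12A(e_i-u)$. By \eqref{eq:sparse},
\[
\Bigl\|\sum\mu_ia_i\Bigr\|_\infty=\frac12\norm{A(\mu-u)}_\infty\ge\frac1{10\sqrt q}\ge c\,\psi(d+1,k).\qedhere
\]
\end{proof}

\subsection{Quantum feasibility}

\begin{proof}[Proof of Theorem~\ref{thm:quantum}]
Let $K$ be the set of density matrices.

(i) On $K$, the functions $\frac12\bigl(\pm(\iprod{A_i}\rho-b_i)-t\bigr)$ agree with affine functions whose linear parts are $\pm\frac12\bigl(A_i-\frac{\Tr A_i}d\id\bigr)$. These matrices are traceless and have norm at most one. Apply Theorem~\ref{thm:helly} with $h=N=d^2$.

(ii) The maximum of $\iprod Z\rho$ over $K$ is the largest eigenvalue $\lambda_{\max}(Z)$. By Lemma~\ref{lem:example}, we need Hermitian contractions $A_i$ with sum zero such that $Z=\sum\mu_iA_i$ satisfies $\lambda_{\max}(Z)\ge c_\eta\varphi(d,d^2,k)$ for every $k$-sparse probability vector $\mu$. Matrices of order less than $d$ are padded with zeros.

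If $d\ge128k$, take $A_i=\operatorname{diag}(a_i,-a_i)$, where the $a_i$ satisfy \eqref{eq:far} in dimension $\lfloor d/2\rfloor$. Then $\lambda_{\max}(Z)\ge c\,\psi(\lfloor d/2\rfloor+1,k)$, which is enough.

If $d<128k$, then $\varphi(d,d^2,k)\le C/\sqrt k$, so it suffices to achieve $\lambda_{\max}(Z)\ge c_\eta/\sqrt k$. Put $p=\lceil4/\eta\rceil$, $q=\lfloor d/p\rfloor$, and $m=p(p-1)q^2$. For $d\ge d_0(\eta)$ we have $m\ge(1-\eta/2)d^2$, and hence $1-k/m\ge\eta/2$. Let $E_{ab}$ be the $p\times p$ matrix units. Let $V$ run through an orthogonal basis of $\mathbb C^{q\times q}$ consisting of unitaries, for example the Weyl operators. The $m$ matrices
\[
\zeta E_{ab}\otimes V+\bar\zeta E_{ba}\otimes V^*,\qquad a<b,\quad\zeta\in\{1,\sqrt{-1}\},
\]
are pairwise orthogonal Hermitian contractions with squared $S_2$-norm $2q$. Call them $B_i$, and put $A_i=\frac12\bigl(B_i-\frac1m\sum_jB_j\bigr)$. By \eqref{eq:sparse},
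\[
\norm Z_{S_\infty}^2\ge\frac{\norm Z_{S_2}^2}{pq}=\frac{\abs{\mu-u}^2}{2p}\ge\frac\eta{4pk}.
\]
It remains to pass from the norm to the largest eigenvalue, which we do as in Hoffman's bound for the chromatic number. Let $U=\operatorname{diag}(e^{2\pi\sqrt{-1}\,a/p})_{a\in[p]}\otimes\id$. The diagonal blocks of $Z$ vanish, so
\[
-Z=\sum_{j=1}^{p-1}U^jZU^{-j}\preceq(p-1)\lambda_{\max}(Z)\,\id.
\]
Hence $\lambda_{\max}(Z)\ge\norm Z_{S_\infty}/p\ge c_\eta/\sqrt k$.

Finitely many pairs $(d,k)$ with $d<d_0(\eta)$ remain. For them, take the $d^2$ vertices of a simplex with centroid $0$ in the unit ball of the traceless Hermitian matrices. Since $k<d^2$, the matrix $Z$ lies on the boundary of this simplex. There $\lambda_{\max}$ is positive, and by compactness it is bounded away from zero.
\end{proof}

\begin{Problem}
Let $k=d^2-s$ with $s=o(d^2)$. Theorem~\ref{thm:quantum} bounds the loss by $C\sqrt s/d^2$. Determine its true order.
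\end{Problem}

\end{document}
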